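\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\bj}{\mathbf j}

\begin{document}

\title[Minimax approximation to the $L_p$ error]{Minimax approximation to the $L_p$ error of a kernel density estimator in the length-biased model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f_n$ be Jones' kernel estimator of an $s$-H\"older density $f$ from length-biased data. We determine how accurately its error $I_n(p)=\int|f_n-f|^pw$ can be approximated from the sample, by any method. If the bandwidth has the optimal order and $p\ge1$ is not an even integer, the minimax relative error is
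\[
n^{-s/(2s+1)^2}\exp\big\{\Theta\big((\log n)^{(2s+2)/(2s+3)}\big)\big\}.
\]
We also find the exact rates for even $p$ and for smaller bandwidths. It follows that no bootstrap can estimate the distribution of $I_n(p)$ at the optimal bandwidth, uniformly over a H\"older class. The results also hold for direct sampling.
\end{abstract}

\maketitle

\section{Introduction}

The quality of a kernel estimator $f_n$ of a density $f$ is commonly expressed through its error
\[
I_n(p)=\int|f_n(x)-f(x)|^pw(x)\,dx,\qquad 1\le p<\infty,
\]
where $w$ is a weight function. This quantity gives the radius of the smallest $L_p$ ball about $f_n$ that contains $f$, and it decides which of two bandwidths did better. Since it involves $f$, it has to be approximated from the data.

Cs\"org\H{o} and Horv\'ath \cite{CH} proved central limit theorems for $I_n(p)$. Gin\'e, Mason and Zaitsev \cite{GMZ} treated $\int|f_n-Ef_n|$ for every density. Mojirsheibani \cite{Mo} studied data-based and bootstrap approximations to $I_n(p)$. For length-biased data, Zamini \cite{Za} gave a bootstrap version of an earlier central limit theorem of Fakoor and Zamini. The centring constants in \cite{Za} account for the variance of $f_n$ but not for its bias. At the optimal bandwidth the two contributions have the same order. Devroye and Gy\"orfi \cite{DG} and Hall and Wand \cite{HW} described their joint effect for $p=1$ through an expansion of the bias in terms of $f''$. That expansion is not uniform over the H\"older class for which the bandwidth is optimal.

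A second line of work concerns the estimation of norms. In Gaussian white noise, Lepski, Nemirovski and Spokoiny \cite{LNS} showed that the $L_p$ norm of an $s$-H\"older function can be estimated at the rate $n^{-s/(2s+1-1/p)}$ when $p$ is an even integer. For other $p$, they showed that the rate $n^{-s/(2s+1)}$ for the function itself can be improved only by logarithmic factors. Han, Jiao and Mukherjee \cite{HJM} found these factors over Nikolskii--Besov classes, and Goldenshluger and Lepski \cite{GL} studied norms of densities. Kania et al.\ \cite{KMWB} studied the related problem of tolerant testing. At the optimal bandwidth $I_n(p)^{1/p}$ is itself of order $n^{-s/(2s+1)}$. For non-even $p$, these rates therefore suggest a relative error that decreases only logarithmically. For $p=2$ the problem reduces to a quadratic functional; see Bickel and Ritov \cite{BR} and Robins and van der Vaart \cite{RV}. Cai and Guo \cite{CG} considered minimax estimation of a loss in sparse linear regression.

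In this paper we find the minimax relative error for approximating $I_n(p)$, for every $p\ge1$. It decreases polynomially even for $p=1$, because the random fluctuation of $f_n$ turns $|u|^p$ into an entire function of the bias. For non-even $p$ the rate is governed by Taylor coefficients of unbounded order and by a growing number of scales. To our knowledge the rates are new for every $p\ne2$, for direct as well as length-biased sampling. They are slower than the fluctuations of $I_n(p)$, and this rules out a consistent bootstrap.

Our estimator is a sum of $U$-statistics over a restricted set of combinations of scales. For functionals of fixed degree this idea is due to Kerkyacharian and Picard \cite{KP} and Tchetgen et al.\ \cite{TLRV}. Here the degree grows, and we control all degrees together by Cauchy's inequality on two circles. Complex interpolation appears in other minimax problems in Polyanskiy and Wu \cite{PW}. Our lower bounds use priors with matching moments, as in \cite{LNS} and Cai and Low \cite{CL}. The new feature is that the two priors differ only through an interaction among many nested bumps.

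Length bias occurs when the chance of observing an item is proportional to its size, as with fibres crossing a line or renewal intervals covering a fixed time; see Cox \cite{Cox} and Vardi \cite{Va}. We work in this model throughout. Remark \ref{rem:scope} gives the changes for direct sampling.

\section{Main results}

Let $f$ be a density on $(0,\tau)$, $\tau<\infty$, with mean $\mu$. We observe independent random variables $Y_1,\dots,Y_n$ with density $g(y)=yf(y)/\mu$. Write $K_t(u)=t^{-1}K(u/t)$. The estimator of Jones \cite{Jo} with bandwidth $h=h_n$ is
\[
f_n(x)=\frac{\mu_n}{n}\sum_{i=1}^nY_i^{-1}K_h(x-Y_i),\qquad \mu_n^{-1}=\frac1n\sum_{i=1}^nY_i^{-1}.
\]
Fix $0<a<T<\tau$ and let
\[
I_n(p)=\int_a^T|f_n(x)-f(x)|^pw(x)\,dx .
\]
Fix also a closed interval $A\subset(0,\tau)$ whose interior contains $[a,T]$. For $s>0$ put $s_0=\lceil s\rceil-1$ and
\[
\|f\|_{(s)}=\max_{k\le s_0}\sup_A|f^{(k)}|+\sup_{x\ne y\in A}\frac{|f^{(s_0)}(x)-f^{(s_0)}(y)|}{|x-y|^{s-s_0}} .
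\]
The following conditions are in force throughout.

\medskip
\noindent\textbf{Assumptions}

\noindent\textbf{C(1).} $w$ is known, measurable, and bounded away from $0$ and $\infty$ on $[a,T]$.

\noindent\textbf{K(1).} $K$ is bounded, vanishes outside $[-1,1]$, and $\int K=1$.

\noindent\textbf{K(2).} $\int u^kK(u)\,du=0$ for all integers $1\le k<s$.

\noindent\textbf{F(1).} $\|f\|_{(s)}\le L$, and $f\ge1/L$ on $A$.

\noindent\textbf{G(1).} $\int_0^\tau x^{-1}f(x)\,dx\le L$.

\medskip
Let $\mathcal F$ be the class of densities satisfying F(1) and G(1). We take $L$ so large that some density $f_0$, constant on $A$, satisfies these three inequalities strictly. For a fixed $\alpha\in(0,1/2)$, the minimax relative error is
\[
R_n(p)=\inf\Big\{t>0:\ \inf_{\hat I}\sup_{f\in\mathcal F}P_f\big(|\hat I-I_n(p)|>tI_n(p)\big)\le\alpha\Big\},
\]
where $\hat I$ ranges over all statistics, possibly randomized.

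The letters $c,C$ denote positive constants that do not depend on $n$, $f$ or $x$. Inequalities are asserted for large $n$, and $O_P$ bounds are uniform over $\mathcal F$.

\begin{theorem}\label{th1}
Let $s>0$ and $h\asymp n^{-1/(2s+1)}$. Suppose that $p\ge1$ is not an even integer. Then, with $\gamma=(2s+2)/(2s+3)$,
\[
n^{-s/(2s+1)^2}\,e^{c(\log n)^\gamma}\ \le\ R_n(p)\ \le\ n^{-s/(2s+1)^2}\,e^{C(\log n)^\gamma}.
\]
\end{theorem}

For even $m\ge2$ set
\begin{equation}\label{rho}
\ell_m=n^{-1/(2s+1-1/m)},\qquad \rho_m=(nh)^{m/2}\ell_m^{sm}=h^{1/2}(h/\ell_m)^{(m-1)/2}.
\end{equation}
Let $\mathcal E_p=\{2,4,\dots,p\}$ if $p$ is an even integer, and $\mathcal E_p=\{2,4,6,\dots\}$ otherwise.

\begin{theorem}\label{th2}
{\rm(a)} Let $p$ be an even integer, $s>1/(2p)$ and $h\asymp n^{-1/(2s+1)}$. Then
\[
R_n(p)\asymp\rho_p\asymp n^{-s/\{(2s+1)(2s+1-1/p)\}}.
\]
{\rm(b)} Let $p\ge1$ and $s\ge3/4$. Suppose that $h\,n^{2/(4s+1)}\to\infty$ and $nh^{2s+1}=O(n^{-d})$ for some $d>0$. Then
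\[
R_n(p)\asymp\max_{m\in\mathcal E_p}\rho_m .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{th1} or of either part of Theorem \ref{th2}. Let $\hat\Phi_n$ be any distribution function computed from the data, for instance by a bootstrap. Then for every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}P_f\Big(\sup_t\big|\hat\Phi_n(t)-P_f(I_n(p)\le t)\big|>\tfrac12-\epsilon\Big)\ge\tfrac12 .
\]
\end{corollary}

For $s=2$ and $h\asymp n^{-1/5}$, the rates are $n^{-2/25+o(1)}$ for $p=1$, $n^{-4/45}$ for $p=2$ and $n^{-8/95}$ for $p=4$. The relative fluctuations of $I_n(p)$ are only $O_P(n^{-1/10})$. For non-even $p$ and $h=n^{-\beta}$, the exponent in Theorem \ref{th2}(b) is piecewise linear in $\beta$, with infinitely many corners accumulating at $\beta=1/(2s+1)$.

\begin{remark}
Let $t_n$ be the upper bound in either theorem, and let $\hat I_n$ be the estimator \eqref{est} below, which attains it. With probability at least $1-\alpha$, the ball $\{u:\int_a^T|f_n-u|^pw\le\hat I_n/(1-t_n)\}$ contains $f$, and its radius is at most $1+O(t_n)$ times the true distance from $f_n$ to $f$. By Lemma \ref{lem:red}, the proofs also give the same minimax rates for estimating any fixed quantile of $I_n(p)$.
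\end{remark}

\begin{remark}\label{rem:scope}
For direct sampling, set $g=f$, drop G(1), and replace the means and the length-bias factors by $1$ everywhere. The proofs are otherwise unchanged.

The results also hold for the unknown weight $w_f(x)=(x/\mu)^{p/2}f(x)$ of \cite{Za}, restricted to $[a,T]$. In the upper bounds, estimate $w_f$ in the same way as $v$ below. In the lower bounds, replace it by $w_{f_0}$. Each change costs $O_P(\varepsilon_n)$, with $\varepsilon_n$ as in \eqref{red}.

We assume throughout that $s$ and $L$ are known. We do not treat ranges of integration on which $x$ or $f(x)$ approaches zero.
\end{remark}

We now construct the estimator. Let $N$ be standard normal, and put
\[
\psi(u,v)=E|u+\sqrt vN|^p=\sum_{k\ge0}c_k(v)u^k,\qquad B=(nh^{2s+1})^{1/2}.
\]
The coefficients are given in Lemma \ref{lem:psi}. In both theorems $B=O(1)$. Define
\begin{gather*}
b(x)=\sqrt{nh}\,(K_h*f-f)(x),\qquad v(x)=\frac{\mu f(x)}{x}\int K^2,\\
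M(f)=\int_a^T\psi(b(x),v(x))\,w(x)\,dx .
\end{gather*}
Taylor's formula and K(2) give $|K_t*f-f|\le Ct^s$ on $[a,T]$ for $t\le h$, so $|b|\le CB$. By G(1) and Jensen's inequality, $1/L\le\mu\le\tau$. Hence $v$ takes its values in a known interval $[v_-,v_+]\subset(0,\infty)$, and $c\le M(f)\le C$. Lemma \ref{lem:red} shows that
\begin{equation}\label{red}
(nh)^{p/2}I_n(p)=M(f)+O_P(\varepsilon_n),\qquad \varepsilon_n=h^{1/2}+(nh)^{-1/2}.
\end{equation}
The bias contributes $O(B^2)$ to $M(f)$, and $B^2=o(h^{1/2})$ exactly when $h=o(n^{-2/(4s+1)})$. Thus Theorem \ref{th2}(b) begins where the bias ceases to be negligible.

Let $\tilde\mu$ and $\tilde f$ be the versions of $\mu_n$ and $f_n$ computed, with bandwidth $h$, from the first $\lfloor n/2\rfloor$ observations. Let $\tilde v(x)$ be the point of $[v_-,v_+]$ nearest to $x^{-1}\tilde\mu\tilde f(x)\int K^2$. Put $\tilde b=(\tilde\mu/\mu)b$. Again by Lemma \ref{lem:red},
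\begin{equation}\label{red2}
\tilde M:=\int_a^T\psi(\tilde b(x),\tilde v(x))\,w(x)\,dx=M(f)+O_P(\varepsilon_n).
\end{equation}

Draw an independent Poisson number with mean $n'=n/4$, and let $\Pi$ consist of that many of the remaining observations. If there are too few, set the estimator to zero. This has probability tending to zero, so in the analysis we may extend the sample indefinitely. Then $\Pi$ is a Poisson process with intensity $n'g$, independent of the first half. For bounded complex functions define
\[
U(\phi_1,\dots,\phi_k)=\frac1{(n')^k}\sum\phi_1(Z_1)\cdots\phi_k(Z_k),\qquad
\langle\phi,\phi'\rangle=\frac1{n'}\int\phi\,\overline{\phi'}\,g,
\]
where the sum is over ordered $k$-tuples of distinct points of $\Pi$. For $k=0$ put $U=1$. We write $U_k(\phi)$ when all $k$ arguments equal $\phi$, and $\|\phi\|^2=\langle\phi,\phi\rangle$.

For $j\ge0$ and $x\in[a,T]$ let
\[
\phi_{j,x}(y)=\tilde\mu\sqrt{nh}\;y^{-1}\big(K_{he^{-j}}-K_{he^{-j-1}}\big)(x-y),\qquad d_j(x)=\int\phi_{j,x}\,g .
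\]
Since $\tilde\mu\le\tau$, the bias bound and K(1) give
\begin{gather}
\sum_{j\ge0}d_j(x)=\tilde b(x),\qquad |d_j(x)|\le CBe^{-sj},\label{dj}\\
|\langle\phi_{i,x},\phi_{j,x'}\rangle|\le Ce^{i\wedge j}\,\mathbf 1\{|x-x'|\le2he^{-(i\wedge j)}\}.\label{ip}
\end{gather}
Our estimator is $\hat I_n=(nh)^{-p/2}\hat M$, where
\begin{equation}\label{est}
\hat M=\sum_{k\ge0}\sum_{\bj\in\mathcal J_k}S_{\bj},\qquad
S_{\bj}=\int_a^Tc_k(\tilde v(x))\,U(\phi_{j_1,x},\dots,\phi_{j_k,x})\,w(x)\,dx .
\end{equation}
Here $\mathcal J_0$ consists of the empty tuple. The sets $\mathcal J_k\subset\{0,1,\dots\}^k$ are specified in the proofs and contain finitely many tuples in all. We write $|\bj|=j_1+\dots+j_k$.

For the lower bounds we use the following family. Fix an even $C^\infty$ function $\varphi$, supported in $(-1,1)$, with $\varphi=1$ on $[-\frac12,\frac12]$ and $\int\varphi=0$. The parameters are a small constant $\delta>0$ and the following sequences: integers $r\ge1$, even integers $m\ge2$, and positive numbers $\lambda,H$ with
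\begin{equation}\label{par}
\lambda\to0,\qquad\lambda h\le H\le h,\qquad nH/\log n\to\infty .
\end{equation}
Choose disjoint cells $D_i=[x_i-3H,x_i+3H]$ in $[a,T]$, their number being of order $1/H$. For $0\le j<r$ and $|\theta_{ij}|\le1$ put
\[
\lambda_j=\lambda e^{-j},\qquad
\eta_{ij}(x)=\delta(h\lambda_j)^s\varphi\Big(\frac{x-x_i}{h\lambda_j}\Big),\qquad
f_\theta=f_0+\sum_{i,j}\theta_{ij}\eta_{ij}.
\]
Since $f_0$ is constant on $A$, the function $b$ belonging to $f_\theta$ is $b_\theta=\sum\theta_{ij}b_{ij}$, where $b_{ij}=\sqrt{nh}\,(K_h*\eta_{ij}-\eta_{ij})$. As $|K_h*\eta_{ij}|\le C\delta\lambda_j(h\lambda_j)^s$, we have
\begin{equation}\label{bij}
\tfrac12\delta B\lambda_j^s\le|b_{ij}(x)|\le2\delta B\lambda_j^s\qquad\text{for }|x-x_i|\le h\lambda_j/2 .
\end{equation}

Let $\nu$ be the signed measure that puts mass $(-1)^{l+m/2}2^{-m}\binom ml$ at $(2l-m)/m$, for $0\le l\le m$. Then $|\nu|$ is a symmetric probability measure on $[-1,1]$, and the Fourier transform of $\nu$ is
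\begin{equation}\label{nu}
\hat\nu(t)=\sin^m(t/m)\ge0 .
\end{equation}
So the moments of $\nu$ of orders $0,\dots,m-1$ vanish, and that of order $m$ does not. In particular
\[
\pi_\pm=|\nu|^{\otimes r}\pm\nu^{\otimes r}
\]
are probability measures. Draw the vectors $(\theta_{ij})_{j<r}$ independently over the cells from $\pi_\pm$, and let $P_\pm$ be the resulting law of the sample. Let $v_0$ be the function $v$ belonging to $f_0$, and set
\[
M_0(\theta)=\int_a^T\psi(b_\theta,v_0)\,w\,dx,\qquad M_\pm=E_\pm M_0(\theta),\qquad\Delta=|M_+-M_-|.
\]
Lemma \ref{lem:tv} bounds the total variation distance $\TV(P_+,P_-)$. Lemma \ref{lem:test} gives $R_n(p)\ge c\Delta$ when this distance is small and $\Delta/\varepsilon_n\to\infty$.

\begin{proof}[Proof of Theorem \ref{th1}]
Here $B\asymp1$ and $h^{s/(2s+1)}\asymp n^{-s/(2s+1)^2}$. Also $\varepsilon_n=o(h^{s/(2s+1)})$.

\emph{Upper bound.} With a large constant $C_0$, put
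\[
\sigma=(\log n)^{-1/(2s+3)},\qquad\kappa=\lceil C_0+\log(1/\sigma)\rceil,\qquad Q=\Big\lfloor\frac{\log(1/h)}{2s+1}\Big\rfloor,
\]
and take $\mathcal J_k=\{\bj:|\bj|+\kappa k\le Q\}$. We condition on the first half of the sample and bound the bias and variance of $\hat M$ as an estimator of $\tilde M$.

By \eqref{dj} and Lemma \ref{lem:psi}, the functions
\[
u_x(z)=\sum_{j\ge0}z^{j+\kappa}d_j(x),\qquad
\Psi(z)=\int_a^T\psi(u_x(z),\tilde v(x))\,w(x)\,dx=\sum_{q\ge0}\Psi_qz^q
\]
are analytic in $|z|<e^s$, and $\Psi(1)=\tilde M$. Expanding $\psi$ and using Lemma \ref{lem:U}, we get $E\hat M=\sum_{q\le Q}\Psi_q$. On the circle $|z|=e^{s-\sigma}$,
\[
|u_x(z)|\le Ce^{s\kappa}\sum_{j\ge0}e^{-\sigma j}\le C\sigma^{-s-1}.
\]
Hence $|\Psi(z)|\le C\exp(C\sigma^{-2s-2})$ on this circle, by Lemma \ref{lem:psi}. Cauchy's inequality yields
\begin{equation}\label{bias}
|E\hat M-\tilde M|\le\sum_{q>Q}|\Psi_q|\le C\exp\{C\sigma^{-2s-2}-(s-\sigma)Q\}.
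\end{equation}

For the variance, define
\begin{gather*}
\phi_x^z=\sum_{j\le Q}z^{j+\kappa}\phi_{j,x},\qquad V_x(z)=\sum_{k\le Q}c_k(\tilde v(x))U_k(\phi_x^z),\\
\hat\Psi(z)=\int_a^TV_x(z)w(x)\,dx .
\end{gather*}
Since $U$ is multilinear, $\hat\Psi$ is a polynomial, and $\hat M$ is the sum of its coefficients of degree at most $Q$. Let $|z|=e^{-1/2-\sigma}$. Then $|\int\phi_x^zg|\le C$ by \eqref{dj}, and by \eqref{ip}
\[
\|\phi_x^z\|^2\le Ce^{-\kappa}\sum_{i,j\ge0}e^{-\sigma(i+j)-|i-j|/2}\le Ce^{-\kappa}/\sigma\le Ce^{-C_0}.
\]
These constants $C$ do not depend on $C_0$. Lemmas \ref{lem:psi} and \ref{lem:U}, with $k!\ge(k/e)^k$, give
\[
\big(E|V_x(z)|^2\big)^{1/2}\le C+C\sum_{k\ge1}\big(Ck^{-1/2}+Ce^{-C_0/2}\big)^k .
\]
We fix $C_0$ so large that this series converges. The variable $V_x(z)$ depends only on the points of $\Pi$ in $[x-h,x+h]$. So $V_x(z)$ and $V_{x'}(z)$ are independent when $|x-x'|>2h$, and therefore $E|\hat\Psi(z)-E\hat\Psi(z)|^2\le Ch$. By Cauchy's formula and Minkowski's inequality, the coefficient of $z^q$ in $\hat\Psi$ has standard deviation at most $Ch^{1/2}e^{(1/2+\sigma)q}$. Summing over $q\le Q$,
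\begin{equation}\label{var}
(\Var\hat M)^{1/2}\le Ch^{1/2}e^{(1/2+\sigma)Q}.
\end{equation}
Now $e^{-sQ}\asymp h^{1/2}e^{Q/2}\asymp h^{s/(2s+1)}$ and $\sigma^{-2s-2}=\sigma\log n=(\log n)^\gamma$. Thus both \eqref{bias} and \eqref{var} are at most $h^{s/(2s+1)}e^{C(\log n)^\gamma}$. Together with \eqref{red}, \eqref{red2} and $M(f)\ge c$, this proves the upper bound.

\emph{Lower bound.} Fix $\delta$ as in Lemma \ref{lem:tv} and take $H=h$. Suppose that $r\le m$ and $k:=rm>p$, and put $\Lambda=\prod_{j<r}\lambda_j^m$. The constants $c_1,c_2,C_1$ below do not depend on $r$, $m$ or $\lambda$.

Each $b_{ij}$ is supported in $D_i$. Hence
\begin{gather*}
M_+-M_-=2\sum_i\int_{D_i}W_i(x)w(x)\,dx,\\
W_i(x)=\int\psi\Big(\sum_j\theta_jb_{ij}(x),v_0(x)\Big)\,d\nu^{\otimes r}(\theta).
\end{gather*}
Let $\mathcal P$ be the Taylor polynomial of the cosine of degree $2\lfloor p/2\rfloor$, which is less than $p$. The function $\cos-\mathcal P$ does not change sign. By scaling,
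\[
|y|^p=\Gamma_p\int_0^\infty\{\cos(ty)-\mathcal P(ty)\}\,t^{-p-1}dt
\]
for a constant $\Gamma_p\ne0$, and the integral converges absolutely. Substitute $y=\sum_j\theta_jb_{ij}(x)+\sqrt{v_0(x)}\,N$ and integrate over $\theta$ and $N$. The measure $\nu^{\otimes r}$ annihilates polynomials of degree less than $k$. So Fubini's theorem and \eqref{nu} give
\[
W_i(x)=\Gamma_p\int_0^\infty\prod_{j<r}\sin^m\Big(\frac{t\,b_{ij}(x)}m\Big)\,e^{-v_0(x)t^2/2}\,t^{-p-1}dt .
\]

The integrand is nonnegative. To bound $\Delta$ from below we may therefore keep only $|x-x_i|\le h\lambda_{r-1}/2$ and $\sqrt k/2\le t\le\sqrt k$. In this region \eqref{bij} holds for all $j$, and $|t\,b_{ij}(x)/m|\le1$. Using $|\sin y|\ge|y|/2$ for $|y|\le1$, and $\sqrt k/m=\sqrt{r/m}$, we obtain
\begin{equation}\label{sep}
\Delta\ge\lambda_{r-1}\big(c_1\sqrt{r/m}\,\big)^k\Lambda^s .
\end{equation}
On the other hand, Lemma \ref{lem:tv} and $m!\ge(m/e)^m$ give
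\[
\TV(P_+,P_-)^2\le Ch^{-1}(C_1/m)^k\Lambda^{2s+1}+o(1).
\]
Define $\lambda$ by the equation
\begin{equation}\label{lam}
\Lambda^{2s+1}=h\,\{m/(2C_1)\}^k .
\end{equation}
Provided that $\lambda\to0$ and $k\to\infty$, we then have $\TV(P_+,P_-)\to0$, and \eqref{sep} becomes
\begin{equation}\label{sep2}
\Delta\ge\lambda_{r-1}\,h^{s/(2s+1)}\big(c_2\,r^{1/2}m^{-1/(4s+2)}\big)^k .
\end{equation}

Choose a constant $0<\beta<(2s+1)^{-2}$ with $c_2\beta^{-1/(4s+2)}\ge e$. Let $r=\lfloor(\log n)^{1/(2s+3)}\rfloor$, and let $m$ be the largest even integer not exceeding $\beta r^{2s+1}$. Then $r\le m$ for large $n$, and $k\sim\beta(\log n)^\gamma$. The last factor in \eqref{sep2} is at least $e^k$. Since $\log\Lambda=k\log\lambda-k(r-1)/2$, equation \eqref{lam} gives
\[
\log\lambda=r\Big(\frac12-\frac1{\beta(2s+1)^2}+o(1)\Big).
\]
So $\lambda\to0$, as required, and $\log\lambda_{r-1}=O(r)=o(k)$. Consequently $\Delta\ge h^{s/(2s+1)}e^{k/2}$, and Lemma \ref{lem:test} gives the lower bound.
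\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
In case (a) put $m=p$. Then $\rho_k\le C\rho_p$ for $k\in\mathcal E_p$, and $h/\ell_p\to\infty$. The condition $s>1/(2p)$ gives $(nh)^{-1/2}=o(\rho_p)$ and $n\ell_p/\log n\to\infty$.

In case (b), $\rho_2/h^{1/2}\to\infty$ by \eqref{rho}. There is also a fixed $k_1$ such that $h\le\ell_k$, and hence $\rho_k\le h^{1/2}$, for all $k\ge k_1$. So the maximum over $\mathcal E_p$ is attained at a bounded index $m=m_n$, and $h/\ell_m\to\infty$. Since $s\ge3/4$, we have $h\ge\ell_m\ge\ell_2\ge n^{-1/2}$, and so $\varepsilon_n\le2h^{1/2}$.

In both cases, therefore, $m\in\mathcal E_p$ is bounded and
\begin{equation}\label{facts}
h/\ell_m\to\infty,\qquad n\ell_m/\log n\to\infty,\qquad\varepsilon_n=o(\rho_m).
\end{equation}

\emph{Upper bound.} Let $k_0=p$ if $p$ is even, and $k_0=\lceil1/d\rceil$ otherwise. The terms of $\psi$ of degree above $k_0$ contribute nothing to $\tilde M$ in the first case. In the second they contribute $O(B^{k_0})=O(n^{-1/2})$. For $k\in\mathcal E_p$ with $k\le k_0$, take
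\[
\mathcal J_k=\big\{\bj:\ h^{1/2}e^{(|\bj|-\max\bj)/2}\le B^ke^{-s|\bj|}\big\}.
\]
For all other $k\ge1$ let $\mathcal J_k$ be empty. Condition on the first half of the sample. By \eqref{dj} and Lemma \ref{lem:U}, the part of $\tilde M$ of degree $k$ is the sum of $ES_{\bj}$ over all $k$-tuples $\bj$, and
\[
|ES_{\bj}|\le CB^ke^{-s|\bj|},\qquad \Var S_{\bj}\le Ch\,e^{|\bj|-\max\bj}.
\]
The root mean square error of this part is thus at most a constant times
\[
\Sigma_k=\sum_{\bj}\min\big\{h^{1/2}e^{(|\bj|-\max\bj)/2},\ B^ke^{-s|\bj|}\big\}.
\]

Group the tuples by $q=|\bj|$ and $l=\lfloor\max\bj-q/k\rfloor\ge0$. Every coordinate lies within $k(l+1)$ of $q/k$, so a group has at most $C(l+1)^k$ members. Put $\chi=(1-1/k)/2$ and $\zeta=s/(s+\chi)$. For $X,Y>0$, summing geometric series on either side of the crossing point gives
\[
\sum_{q\ge0}\min(Xe^{\chi q},Ye^{-sq})\le CX^\zeta Y^{1-\zeta}.
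\]
Hence
\[
\Sigma_k\le C\sum_{l\ge0}(l+1)^k\big(h^{1/2}e^{-l/2}\big)^\zeta B^{k(1-\zeta)}\le Ch^{\zeta/2}B^{k(1-\zeta)}=C\rho_k .
\]
The last equality holds because $h^{1/2}e^{\chi q}$ and $B^ke^{-sq}$ both equal $\rho_k$ at $q=k\log(h/\ell_k)$. Summing over $k\le k_0$ and using \eqref{red}, \eqref{red2} and \eqref{facts}, we get $R_n(p)\le C\rho_m$.

\emph{Lower bound.} Take $r=1$, $H=\ell_m$ and $\lambda=\ell_m/h$. Then \eqref{par} holds by \eqref{facts}. Since $B^2\lambda^{2s+1}=n\ell_m^{2s+1}=H^{1/m}$, Lemma \ref{lem:tv} gives $\TV(P_+,P_-)^2\le C\delta^{2m}+o(1)$. This is as small as we please for a suitable fixed $\delta$.

The coefficients $\theta_{i0}$ are independent, and their moments of order less than $m$ agree under the two priors. Therefore $E_+b_\theta^k=E_-b_\theta^k$ for $k<m$, while
\[
E_+b_\theta^m-E_-b_\theta^m=2\Big(\int t^m\,d\nu(t)\Big)\sum_ib_{i0}^m .
\]
Put $\vartheta=B\lambda^s$. Then $\vartheta\to0$, $\vartheta^m=\rho_m$ and $|b_\theta|\le C\vartheta$. By \eqref{bij}, $\int_a^T\sum_ib_{i0}^m\,dx\ge c\vartheta^m$. Since $m\in\mathcal E_p$, the function $c_m(v_0(x))$ has constant sign and is bounded away from zero. Expanding $\psi$, we find
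\[
\Delta\ge c\vartheta^m-C\vartheta^{m+1}\ge c\rho_m/2 .
\]
Lemma \ref{lem:test} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{red} there is a constant $C_\epsilon$ such that, for all $f\in\mathcal F$,
\[
P_f\big(|(nh)^{p/2}I_n(p)-M(f)|\ge C_\epsilon\varepsilon_n\big)<\epsilon .
\]
Let $\hat t$ be the smallest median of $\hat\Phi_n$. If the distance in the corollary is at most $\frac12-\epsilon$, then $|(nh)^{p/2}\hat t-M(f)|\le C_\epsilon\varepsilon_n$. For the priors used above, $C_\epsilon\varepsilon_n\le\Delta/3$ for large $n$, and $\limsup\TV(P_+,P_-)$ can be made arbitrarily small. The claim now follows from \eqref{two}.
\end{proof}

\section*{Appendix}

We collect here the auxiliary results. Throughout, $B=O(1)$ and $nh\to\infty$. Two known inequalities will be used.

The first is Osipov's inequality \cite[Chapter V]{Pe}. Let $X_i$ be i.i.d.\ with mean $0$, variance $1$ and $E|X_1|^k<\infty$ for some $k\ge3$. Then for all $t$,
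\begin{equation}\label{osi}
\Big|P\Big(n^{-1/2}\sum_{i\le n}X_i\le t\Big)-P(N\le t)\Big|
\le\frac{C_k}{(1+|t|)^k}\Big(\frac{E|X_1|^3}{n^{1/2}}+\frac{E|X_1|^k}{n^{(k-2)/2}}\Big).
\end{equation}
The second is the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. Let $S$ be a square integrable function of independent variables, and let $S^{(i)}$ be its value after the $i$th variable is replaced by an independent copy. Then $\Var S\le\frac12\sum_iE(S-S^{(i)})^2$.

\begin{lemma}\label{lem:psi}
The function $\psi$ is smooth on $\mathbb R\times(0,\infty)$ and extends to an entire function of $u$. We have $c_k=0$ for odd $k$, $c_0(v)=v^{p/2}E|N|^p$, and
\[
c_k(v)=v^{(p-k)/2}\,E|N|^p\ \frac{p(p-2)\cdots(p-k+2)}{k!}\qquad\text{for even }k\ge2 .
\]
In particular, for $k\ge1$, $c_k\ne0$ if and only if $k\in\mathcal E_p$. For $v\in[v_-,v_+]$ and complex $u$,
\[
|c_k(v)|\le C^{k+1}/\sqrt{k!},\qquad|\psi(u,v)|\le Ce^{C|u|^2}.
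\]
\end{lemma}

\begin{proof}
Being a Gaussian convolution of $|u|^p$, the function $\psi$ is smooth and even in $u$, and $2\partial_v\psi=\partial_u^2\psi$. A change of measure gives
\[
\psi(u,v)=v^{p/2}E\big[|N|^pe^{uN/\sqrt v-u^2/(2v)}\big].
\]
Thus $c_k(v)=v^{(p-k)/2}E[|N|^p\mathrm{He}_k(N)]/k!$, where $\mathrm{He}_k$ is the Hermite polynomial with $E\,\mathrm{He}_k(N)^2=k!$. The Cauchy--Schwarz inequality gives the bound on $c_k$. It also gives $\sum_ky^k/\sqrt{k!}\le\sqrt2\,e^{y^2}$, and so the bound on $\psi$. Finally, the heat equation yields $(k+2)(k+1)c_{k+2}=(p-k)c_k/v$, from which the formula follows.
\end{proof}

\begin{lemma}\label{lem:red}
Relations \eqref{red} and \eqref{red2} hold uniformly over $\mathcal F$.
\end{lemma}

\begin{proof}
We have $EY_1^{-1}=1/\mu$, $EY_1^{-2}\le L^2$ and $\mu_n,\mu\le\tau$. Hence $E|\mu_n-\mu|\le Cn^{-1/2}$. Put
\[
\xi_i(x)=\sqrt{h/n}\,\big\{\mu Y_i^{-1}K_h(x-Y_i)-K_h*f(x)\big\},\qquad\xi=\sum_{i\le n}\xi_i .
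\]
Then
\begin{equation}\label{dec}
\sqrt{nh}\,(f_n-f)=b+\xi+(\mu_n/\mu-1)\big(\xi+\sqrt{nh}\,K_h*f\big).
\end{equation}
For $x\in[a,T]$ the variables $\xi_i(x)$ are centred and bounded by $C(nh)^{-1/2}$. They satisfy $nE|\xi_1(x)|^k\le C_k(nh)^{1-k/2}$ for $k\ge2$. Moreover $\Var\xi(x)=v(x)+O(h^{s\wedge1})$. This error is $O(\varepsilon_n)$, because $h^s=B(nh)^{-1/2}$.

By \eqref{osi}, every moment of $\xi(x)$ is bounded uniformly in $n$, $x$ and $f$. Integrating by parts and using \eqref{osi} with $k=p+3$, we also get
\[
E|b(x)+\xi(x)|^p=\psi(b(x),v(x))+O(\varepsilon_n).
\]
So $S=\int_a^T|b+\xi|^pw\,dx$ has mean $M(f)+O(\varepsilon_n)$.

Replacing $Y_1$ by an independent copy $Y_1'$ changes $\xi$ only on the set $D$ of points of $[a,T]$ within $h$ of $Y_1$ or $Y_1'$. Hence
\[
|S-S^{(1)}|\le C(nh)^{-1/2}\int_D\big(1+|\xi(x)-\xi_1(x)|\big)^{p-1}dx .
\]
The set $D$ has measure at most $4h$ and is independent of $\xi-\xi_1$. So $E(S-S^{(1)})^2\le Ch/n$, and the Efron--Stein inequality gives $\Var S\le Ch$. The last term of \eqref{dec} has norm $O_P(h^{1/2})$ in $L_p[a,T]$. This proves \eqref{red}.

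Next, $\tilde f(x)/\tilde\mu$ estimates $f(x)/\mu$ with bias $O(h^s)$ and variance $O(1/(nh))$. Since $\tilde\mu\le\tau$ and $E|\tilde\mu-\mu|\le Cn^{-1/2}$, it follows that
\[
E|\tilde v(x)-v(x)|+E|\tilde b(x)-b(x)|\le C\varepsilon_n .
\]
All arguments of $\psi$ stay in a fixed compact set, on which $\psi$ is Lipschitz. This proves \eqref{red2}.
\end{proof}

\begin{lemma}\label{lem:U}
Conditionally on the first half of the sample,
\[
EU(\phi_1,\dots,\phi_k)=\prod_{i\le k}\int\phi_i\,g,\qquad
\big(E|U_k(\phi)|^2\big)^{1/2}\le\Big(\Big|\int\phi\,g\Big|+\sqrt k\,\|\phi\|\Big)^k .
\]
For every $k\ge1$ and every $k$-tuple $\bj$, we have $\Var S_{\bj}\le C_k\,h\,e^{|\bj|-\max\bj}$.
\end{lemma}

\begin{proof}
The $k$th factorial moment measure of a Poisson process is the $k$th power of its intensity measure \cite[Chapter 4]{LP}. This gives the mean. Sorting pairs of tuples according to their common points, it also gives
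\begin{multline}\label{pair}
E\,U(\phi_1,\dots,\phi_k)\overline{U(\phi'_1,\dots,\phi'_k)}\\
=\sum_{\mathcal S,\iota}\ \prod_{i\in\mathcal S}\langle\phi_i,\phi'_{\iota(i)}\rangle\prod_{i\notin\mathcal S}\int\phi_i\,g\prod_{i\notin\iota(\mathcal S)}\int\overline{\phi'_i}\,g .
\end{multline}
The sum is over subsets $\mathcal S\subset\{1,\dots,k\}$ and injections $\iota:\mathcal S\to\{1,\dots,k\}$. In particular, with $u=\int\phi\,g$,
\[
E|U_k(\phi)|^2=\sum_{i=0}^k\binom ki^2i!\,\|\phi\|^{2i}|u|^{2(k-i)}\le\big(|u|+\sqrt k\,\|\phi\|\big)^{2k}.
\]

For the last claim, apply \eqref{pair} with $\phi_i=\phi_{j_i,x}$ and $\phi_i'=\phi_{j_i,x'}$. The covariance consists of the terms with $\mathcal S\ne\emptyset$. Fix one such term and put $t_i=j_i\wedge j_{\iota(i)}$ for $i\in\mathcal S$. By \eqref{dj} and \eqref{ip}, the term is at most $C_k\exp(\sum t_i)$ in absolute value, and it vanishes unless $|x-x'|\le2h\exp(-\max t_i)$. Its integral over $(x,x')$ is therefore at most $C_kh\exp(\sum t_i-\max t_i)$. The sum of a list of nonnegative numbers minus its maximum cannot decrease when entries are increased or appended. Hence $\sum t_i-\max t_i\le|\bj|-\max\bj$.
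\end{proof}

\begin{lemma}\label{lem:tv}
Assume \eqref{par}. There is $\delta_0>0$ such that, for $\delta\le\delta_0$, every $f_\theta$ belongs to $\mathcal F$, has the same mean as $f_0$, and satisfies $|f_\theta-f_0|\le Ch^s$. Moreover
\[
\TV(P_+,P_-)^2\le\frac CH\prod_{j<r}\frac{(C\delta^2B^2\lambda_j^{2s+1})^m}{m!}+o(1).
\]
The constants $\delta_0$ and $C$ do not depend on $r,m,\lambda,H$ or $\delta$.
\end{lemma}

\begin{proof}
Since $\varphi$ is even with integral zero, $\int\eta_{ij}=\int x\eta_{ij}(x)\,dx=0$. So the total mass, the mean $\mu$ and the probabilities $P(Y_1\in D_i)\asymp H$ do not depend on $\theta$.

For $k\le s_0$, the $k$th derivative of $f_\theta-f_0$ is bounded by $C\delta h^{s-k}$. The derivatives of $\eta_{ij}$ of positive order are supported in the sets $\{h\lambda_j/2\le|x-x_i|\le h\lambda_j\}$, and these sets are disjoint. Hence
\[
|(f_\theta-f_0)^{(s_0+1)}(x)|\le C\delta|x-x_i|^{s-s_0-1}\qquad\text{on }D_i .
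\]
The exponent lies in $(-1,0]$. Integration shows that the derivative of order $s_0$ is $(s-s_0)$-H\"older on $D_i$ with constant $C\delta$. The perturbation vanishes near the ends of each cell, so $\|f_\theta-f_0\|_{(s)}\le C\delta$. Thus $f_\theta\in\mathcal F$ for small $\delta$.

Condition on the allocation of the observations to the cells, and on the values of those outside all cells. The law of this information does not depend on $\theta$. By Chernoff's bound and \eqref{par}, with probability tending to one every cell count $n_i$ is at most $CnH$. We work on this event. Under both $P_+$ and $P_-$, the data in different cells are conditionally independent.

Fix a cell $D_i$, and let $E_0$ denote conditional expectation under $f_0$. The likelihood ratio of the data in $D_i$, as a function of $\theta\in[-1,1]^r$, is
\[
\mathcal L_\theta=\prod_{Y_l\in D_i}\Big(1+\sum_j\theta_j\eta_{ij}(Y_l)/f_0(Y_l)\Big).
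\]
For $j<j'$, the function $\eta_{ij}$ is constant on the support of $\eta_{ij'}$. Hence $\int x\,\eta_{ij}\eta_{ij'}\,dx=0$. As $f_0$ is constant on $D_i$, it follows that
\[
E_0\mathcal L_\theta\mathcal L_{\theta'}=\Big(1+\sum_j\omega_j\theta_j\theta'_j\Big)^{n_i},\qquad0\le\omega_j\le C\delta^2(h\lambda_j)^{2s+1}/H .
\]
In particular $n_i\omega_j\le C\delta^2B^2\lambda_j^{2s+1}$ and $\sum_jn_i\omega_j\le C$.

Put $\mathcal L_\pm=\int\mathcal L_\theta\,d\pi_\pm$, so that $\mathcal L_+-\mathcal L_-=2\int\mathcal L_\theta\,d\nu^{\otimes r}$. In the multinomial expansion of the last display, the coefficient of $\prod_j(\theta_j\theta_j')^{k_j}$ lies between $0$ and $\prod_j(n_i\omega_j)^{k_j}/k_j!$. The integral of this monomial against $\nu^{\otimes r}\otimes\nu^{\otimes r}$ lies in $[0,1]$, and it vanishes unless every $k_j\ge m$. Therefore
\[
E_0(\mathcal L_+-\mathcal L_-)^2\le4\prod_j\sum_{k\ge m}\frac{(n_i\omega_j)^k}{k!}\le C\prod_j\frac{(n_i\omega_j)^m}{m!}.
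\]
Next, $\mathcal L_\theta\mathcal L_{-\theta}\ge(1-Ch^{2s})^{n_i}\ge c$, because $n_ih^{2s}\le CB^2$. By the symmetry of $|\nu|$,
\[
\mathcal L_++\mathcal L_-=\int(\mathcal L_\theta+\mathcal L_{-\theta})\,d|\nu|^{\otimes r}\ge2\sqrt c .
\]
So the squared Hellinger distance $E_0(\mathcal L_+^{1/2}-\mathcal L_-^{1/2})^2$ is at most $CE_0(\mathcal L_+-\mathcal L_-)^2$. The squared Hellinger distance is subadditive over products and dominates $\TV^2$. Summing over the $O(1/H)$ cells completes the proof.
\end{proof}

\begin{lemma}\label{lem:test}
Assume \eqref{par}, $\delta\le\delta_0$ and $\Delta/\varepsilon_n\to\infty$. Then, uniformly over all statistics $M^*$,
\begin{equation}\label{two}
\sup_{f\in\mathcal F}P_f\big(|M^*-M(f)|>\Delta/3\big)\ge\tfrac12\{1-\TV(P_+,P_-)\}-o(1).
\end{equation}
If in addition $\limsup\TV(P_+,P_-)<1-2\alpha$, then $R_n(p)\ge c\Delta$.
\end{lemma}

\begin{proof}
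By Lemma \ref{lem:tv}, $M(f_\theta)=M_0(\theta)+O(h^s)$. Changing the coefficients of one cell changes $M_0(\theta)$ by at most $C\sum_j\int|b_{ij}|\le C\lambda h\le CH$. The Efron--Stein inequality gives $\Var M_0(\theta)\le CH\le Ch$ under either prior. Hence $M(f_\theta)=M_\pm+O_P(\varepsilon_n)$ under the respective priors.

Consider the test that selects whichever of $M_+$ and $M_-$ is nearer to $M^*$. Under either prior, its error probability is at most the left side of \eqref{two} plus $o(1)$. The two error probabilities of any test sum to at least $1-\TV(P_+,P_-)$. This proves \eqref{two}.

Finally, suppose that $|\hat I-I_n(p)|\le c\Delta I_n(p)$ with $c$ small. By \eqref{red} and $M(f)\le C$, this implies $|(nh)^{p/2}\hat I-M(f)|\le\Delta/3$, except on an event of probability $o(1)$. Applying \eqref{two} to $M^*=(nh)^{p/2}\hat I$ gives the last claim.
\end{proof}

\begin{thebibliography}{99}

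\bibitem{BR} P. J. Bickel and Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, \emph{Sankhy\=a Ser. A} 50 (1988), 381--393.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CG} T. T. Cai and Z. Guo, Accuracy assessment for high-dimensional linear regression, \emph{Ann. Statist.} 46 (2018), 1807--1836.

\bibitem{CL} T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, \emph{Ann. Statist.} 39 (2011), 1012--1041.

\bibitem{Cox} D. R. Cox, Some sampling problems in technology, in \emph{New Developments in Survey Sampling}, Wiley, 1969, 506--527.

\bibitem{CH} M. Cs\"org\H{o} and L. Horv\'ath, Central limit theorems for $L_p$-norms of density estimators, \emph{Probab. Theory Related Fields} 80 (1988), 269--291.

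\bibitem{DG} L. Devroye and L. Gy\"orfi, \emph{Nonparametric Density Estimation: The $L_1$ View}, Wiley, 1985.

\bibitem{GMZ} E. Gin\'e, D. M. Mason and A. Yu. Zaitsev, The $L_1$-norm density estimator process, \emph{Ann. Probab.} 31 (2003), 719--768.

\bibitem{GL} A. Goldenshluger and O. V. Lepski, Minimax estimation of norms of a probability density: I. Lower bounds, arXiv:2008.10979.

\bibitem{HW} P. Hall and M. P. Wand, Minimizing $L_1$ distance in nonparametric density estimation, \emph{J. Multivariate Anal.} 26 (1988), 59--88.

\bibitem{HJM} Y. Han, J. Jiao and R. Mukherjee, On estimation of $L_r$-norms in Gaussian white noise models, \emph{Probab. Theory Related Fields} 177 (2020), 1243--1294.

\bibitem{Jo} M. C. Jones, Kernel density estimation for length biased data, \emph{Biometrika} 78 (1991), 511--519.

\bibitem{KMWB} L. Kania, T. Manole, L. Wasserman and S. Balakrishnan, Testing imprecise hypotheses, arXiv:2510.20717.

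\bibitem{KP} G. Kerkyacharian and D. Picard, Estimating nonquadratic functionals of a density using Haar wavelets, \emph{Ann. Statist.} 24 (1996), 485--507.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, \emph{Probab. Theory Related Fields} 113 (1999), 221--253.

\bibitem{Mo} M. Mojirsheibani, Some approximations to $L_p$-statistics of kernel density estimators, \emph{Statistics} 41 (2007), 203--220.

\bibitem{Pe} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.

\bibitem{PW} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

\bibitem{RV} J. Robins and A. van der Vaart, Adaptive nonparametric confidence sets, \emph{Ann. Statist.} 34 (2006), 229--253.

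\bibitem{TLRV} E. Tchetgen, L. Li, J. Robins and A. van der Vaart, Minimax estimation of the integral of a power of a density, \emph{Statist. Probab. Lett.} 78 (2008), 3307--3311.

\bibitem{Va} Y. Vardi, Nonparametric estimation in the presence of length bias, \emph{Ann. Statist.} 10 (1982), 616--620.

\bibitem{Za} R. Zamini, A bootstrap approximation to $L_p$-statistic of kernel density estimator in length-biased model, arXiv:1705.09900.

\end{thebibliography}

\end{document}
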